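# Sampling Joins over Unstructured Data at Nearly Worst-Case Optimal Oracle Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A semantic join has no index: its predicates are revealed one entry at a time by an expensive Oracle. Existing algorithms reduce the number of Oracle calls, but it has not been known how few calls a multi-way join needs, given the cardinalities of its data.

We determine this cost, up to polylogarithmic factors, for every fixed connected join, cyclic or not. Our algorithm, *Hyperbolic Ripple Join* (HRJ), returns result tuples with signed weights. They estimate every SUM without bias, with the variance guarantee of a Bernoulli sample of the result at any chosen rate. HRJ needs neither statistics nor embeddings. Yet for every database there is another, with the same result and the same intermediate cardinalities up to constants, on which every algorithm that gives this guarantee on all inputs pays as much, up to polylogarithmic factors. This holds even if the competitor's embeddings are perfect.

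For COUNT, we obtain finite-sample confidence intervals and the same optimality when the relative error is constant or the embeddings are sufficiently accurate. Given only table and predicate sizes, we express the optimal cost exponent as an entropic program. It reduces to linear programs for trees and to a closed form for chains with uniform sizes. For general joins, comparing it with a threshold is undecidable.

## 1 Introduction

Language models let analysts join tables on conditions written in plain text. For example, an analyst can connect company filings, news articles, and photographs:

```sql
SELECT COUNT(*) FROM filings f
JOIN news a   ON NL('{a.text} reports on {f.company}')
JOIN photos p ON NL('{p.image} shows the event in {a.text}')
```

Each condition is decided by an *Oracle*, such as a large model or a person, and these decisions dominate the cost. Zhu, Jin, Mo, and Kang [1] approximate such queries with Blocking-augmented Sampling (BaS). They analyze the best division of a budget between blocking and sampling. This leaves a more basic question open: *how many Oracle calls does a join require, over all algorithms?*

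**Joins with indexes.** For structured data, the AGM bound [2] gives the largest result allowed by the input cardinalities. With indexes, a join with $Z$ results can be counted approximately in time $\tilde O(\mathrm{AGM}/Z)$ [3, 4]. These algorithms draw random matching pairs at unit cost. In a semantic join, finding those pairs is the expensive step.

**Hyperbolic Ripple Join.** Without indexes, two goals conflict. Independent tuples give low variance but rarely share Oracle labels. A cross product of table samples shares labels, but its tuples are correlated.

HRJ achieves both goals. It gives each record a random level and examines the tuples whose levels have a large sum. These tuples form only polylogarithmically many cross products, so labels are shared. Signed weights then make the contributions of distinct tuples *exactly uncorrelated*. To prove optimality, we turn any database on which HRJ is expensive into a similar database on which all algorithms are expensive.

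Our contributions, for a fixed connected query, are as follows:

1. We give a join sampler whose Oracle cost is worst-case optimal, up to polylogarithmic factors, for every sampling rate and every profile of intermediate cardinalities (Theorem 2). Profiles are compared up to constant factors. Competitors may use any advice but must be correct on all inputs.
2. We derive finite-sample confidence intervals (CIs) for COUNT. Their cost is optimal in the same sense if the relative error $\varepsilon$ is constant, or if the embeddings misclassify at most $\varepsilon Z$ tuples (Theorem 3).
3. We find the exact cost exponent under bounds on table and predicate sizes (Theorem 4). We evaluate it for trees and chains (Corollary 5), and show that comparing it with a threshold is undecidable in general (Theorem 7).

## 2 Query Model and Semantics

A query joins $k\ge2$ nonempty tables $T_v$, for $v\in V=\{1,\dots,k\}$, using a set $E$ of predicates. Each predicate $e$ involves a nonempty set of tables, also written $e$, and holds on a relation $R_e\subseteq\prod_{v\in e}T_v$. We assume that the hypergraph $(V,E)$ is connected.

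For an instance $D$ and $G\subseteq E$, let $J_G(D)$ be the set of $k$-tuples satisfying all predicates in $G$. The result is $J=J_E(D)$, and $Z=|J|$. We write $|D|$ for the number of records.

**Oracle.** Some predicates are *free*, meaning known to the algorithm. Structured conditions and trusted blocking filters are examples. The others are *Oracle predicates*, and one call reveals whether one entry belongs to one such $R_e$. Cost means the expected number of calls.

**Embeddings.** An algorithm also receives arbitrary *advice*. This includes record contents and embeddings, and it may even list the true labels. Guarantees must hold for all Oracle relations and all advice, since the advice may be wrong.

**Cardinality profile.** The *profile* of $D$ is the list
$$N_{G,U}(D)=|\pi_U J_G(D)|\qquad(G\subseteq E,\ U\subseteq V),$$
where $\pi_U$ is projection. It contains the size of every table, predicate, subjoin, and projected subjoin.

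**Query semantics.** We consider two guarantees.

- For $\tau\ge1$, a *$\tau$-sampler* outputs real weights $\omega(t)$ supported on $J$. For every function $g$, they must satisfy
$$\mathbb E\sum_{t\in J}\omega(t)g(t)=\sum_{t\in J}g(t),\qquad \operatorname{Var}\sum_{t\in J}\omega(t)g(t)\le\tau\sum_{t\in J}g(t)^2 .$$
Keeping each result tuple independently with probability $1/\tau$, with weight $\tau$, is one example.
- An *$(\varepsilon,\delta)$-estimator* outputs a number within $\varepsilon Z$ of $Z$ with probability at least $1-\delta$.

Constants may depend on the query. The notation $\tilde O$ hides a factor $\log^{O(k^2)}(|D|\tau)$. Logarithms have base two unless marked otherwise.

## 3 Use Cases

**Linking three sources.** Suppose the query in Section 1 has $n$ records per table, about $n$ matches per predicate, and about $n$ results. Uniform sampling draws about $n^2$ tuples before it sees a result. HRJ reaches relative error $\varepsilon\ge n^{-1/2}$ with at most $n^{3/2+o(1)}/\varepsilon$ calls. For constant $\varepsilon$, the exponent $3/2$ is optimal (Corollary 5).

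**Long chains.** Suppose each predicate of a chain has selectivity $\rho$, and subjoin sizes are within constants of what independence predicts. Uniform sampling needs about $\rho^{-(k-1)}$ tuples. HRJ needs $\tilde O(\rho^{-2})$ calls for constant error, for every fixed $k$ (Corollary 6).

**Grouped aggregates.** One run of a $\tau$-sampler serves all attributes and groupings. A group with $Z_g$ results receives a count with standard deviation at most $\sqrt{\tau Z_g}$.

## 4 Background

### 4.1 Sampling

Ripple Join [5] joins random subsets of the tables. Wander Join [6] follows random paths through indexes. Weighted Wander Join [1] replaces those indexes with embedding similarities.

**Limitations.** The right sampling rate for each table depends on the unknown result. If one record occurs in most result tuples, subsampling its table usually loses most of the answer. Walks guided by embeddings are efficient only when the embeddings are good.

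### 4.2 Embedding-based Blocking

Blocking discards tuples with low similarity. BaS [1] labels some high-similarity strata exhaustively and samples the remainder, which removes the bias of blocking.

**Limitations.** The optimality of BaS is relative to its own family of allocations, and its bootstrap CIs are justified asymptotically. Neither result determines the budget needed for a guarantee on every input.

## 5 Hyperbolic Ripple Join with Guarantees

### 5.1 Sampling with Signed Weights

Each record $x$ receives an independent *level* $\ell(x)\in\{0,1,\dots\}$ with $\Pr[\ell(x)\ge j]=2^{-j}$. Given an integer $L\ge0$, the *sampling region* is
$$S_L=\Big\{t:\ \sum_{v}\ell(t_v)\ge L\Big\}.$$

For $j\ge0$, define
$$\psi_j(\ell)=\begin{cases}0&\ell<j,\\ 2^j&\ell=j,\\ -2^j&\ell>j.\end{cases}$$
For $\mathbf j\in\mathbb Z_{\ge0}^k$, write $|\mathbf j|=\sum_v j_v$. The weight of a tuple is
$$\omega(t)=1-\sum_{|\mathbf j|<L}\ \prod_{v}\psi_{j_v}(\ell(t_v)).\tag{1}$$

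**Intuition.** The region is a union of ripple joins, one for each dyadic way of dividing the rate $2^{-L}$ among the tables. The signs cancel the correlations within them. The $\psi_j$ are Haar functions, and (1) adapts the combination technique of sparse grids [7] and multi-index Monte Carlo [8].

### 5.2 Lazy Labeling

> **Algorithm 1: HRJ with parameter $L$**
>
> 1. Draw the levels and start with an empty label cache.
> 2. Visit, in any order, each $t\in S_L$ that satisfies the free predicates.
> 3. If a cached label rejects $t$, skip it. Otherwise *open* $t$: request and cache all of its missing labels.
> 4. Return the tuples of $J\cap S_L$ with the weights (1).

The scan decides membership in $J$ for every tuple of $S_L$. One negative label can reject many tuples.

### 5.3 HRJ with Embeddings and Confidence Intervals

Let $\hat J$ be any predicted result, such as the tuples above a similarity threshold. Without embeddings, take $\hat J=\emptyset$. We use the prediction as a control variate, an idea that BlazeIt [9] applies to single tables. Put
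$$\sigma_L^2=\sum_{|\mathbf j|<L}2^{|\mathbf j|}\le L^{k-1}2^L .$$

Run $r=O(\log(|D|/\delta))$ independent copies of HRJ. Each copy keeps its levels and cache while $L$ decreases from $\lceil k\log|D|\rceil$ to $0$. At each value of $L$:

1. For each $A\in\{J,\ J\setminus\hat J,\ \hat J\setminus J\}$, let $X_A$ be the median of $\sum_{t\in A}\omega(t)$ over the copies.
2. Form the intervals $I_A=\{z\ge0:(X_A-z)^2\le4\sigma_L^2z\}$.
3. Form the CI $\ I_J\cap\big(|\hat J|+I_{J\setminus\hat J}-I_{\hat J\setminus J}\big)$.
4. If the CI is a nonempty interval $[l,u]$ with $u-l\le\varepsilon l$, stop and return $l$.

Under a hard budget, report the last completed CI, or $[0,\prod_v|T_v|]$ if there is none.

## 6 Theoretical Analysis of HRJ

We state the results here and prove them in Appendix A.

### 6.1 HRJ Decorrelates All Tuples

**Lemma 1.** *The weights vanish outside $S_L$. Each has mean $1$ and variance $\sigma_L^2$. Weights of distinct tuples are uncorrelated.*

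The variance of the estimated SUM is therefore exactly $\sigma_L^2\sum_{t\in J}g(t)^2$, however skewed the join is.

### 6.2 HRJ Is Nearly Optimal for Every Profile

For a vector $a$ of positive integers, write $a(U)=\prod_{v\in U}a_v$. Let $D[Y]$ be the restriction of $D$ to subsets $Y_v\subseteq T_v$. For $F\subseteq E$, a set of tuples is *$F$-separated* if no two of them have the same projection on any $e\in F$.

Let $C_0=2^{|E|+2k+4}$. An *obstruction* for $D$ consists of:

- a nonempty set $F$ of Oracle predicates;
- subsets $Y_v$ and positive integers $a_v$ such that
$$a(U)\,N_{G,U}(D[Y])\le C_0\,N_{G,U}(D)\quad\text{for all }G,U;\tag{2}$$
- a nonempty $F$-separated set $M\subseteq J_{E\setminus F}(D[Y])$.

Its *value* is $|M|\min\{1,a(V)/\tau\}$. Let $\Phi_\tau(D)$ be the maximum of $1$ and all such values, and set $\Phi_\tau=\Phi_1$ for $\tau<1$. The definition gives
$$\Phi_\tau\le\Phi_{\tau'}\le(\tau/\tau')\,\Phi_\tau\qquad(0<\tau'\le\tau).\tag{3}$$

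Intuitively, (2) says that the profile has room for $a_v$ copies of each record in $Y_v$. After copying, each tuple of $M$ marks a separate place where $a(V)$ results could hide.

**Theorem 2.** *For every connected query there is a constant $C$ such that the following hold for all $D$ and all $\tau\ge1$.*

*(a) HRJ, with the largest $L$ satisfying $\sigma_L^2\le\tau$, is a $\tau$-sampler. Its cost on $D$ is $\tilde O(\Phi_\tau(D))$.*

*(b) There is an instance $D'$ with the same result as $D$ and with*
$$N_{G,U}(D)\le N_{G,U}(D')\le C\,N_{G,U}(D)\quad\text{for all }G,U,$$
*on which every $\tau$-sampler, with any advice, has cost at least $\Phi_\tau(D)/18-1$.*

HRJ is not told the profile. The competitor may be designed for $D'$ itself, provided it remains correct on other inputs.

### 6.3 HRJ Counts with Finite-Sample Guarantees

**Theorem 3.** *Let $0<\varepsilon\le1/2$ and $0<\delta\le1/3$. Put*
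$$\Delta=\min\{Z,\ |J\triangle\hat J|\},\qquad \tau=\max\Big\{1,\ \frac{(\varepsilon Z)^2}{\max\{\Delta,\varepsilon Z\}}\Big\},$$
*with $\tau=1$ if $Z=0$.*

*(a) With probability at least $1-\delta$, all the CIs of Section 5.3 contain $Z$. Run to completion, the procedure is an $(\varepsilon,\delta)$-estimator with cost $\tilde O(\Phi_\tau(D)\log(1/\delta))$.*

*(b) There is an instance $D'$, related to $D$ as in Theorem 2(b), on which every $(\varepsilon,1/3)$-estimator, with any advice, has cost at least $\Phi_{\varepsilon Z}(D)/18-1$.*

For constant $\delta$, the bounds match up to polylogarithmic factors in two cases.

**Case 1: constant error.** We always have $\tau\ge\varepsilon^2Z$. By (3), HRJ is nearly optimal without embeddings.

**Case 2: accurate embeddings.** If $\Delta\le\varepsilon Z$, then $\Phi_\tau=\Phi_{\varepsilon Z}$. The dependence on $\varepsilon$ is then nearly optimal as well.

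Outside these cases, the bounds for a single COUNT can differ by a further factor of at most $1/\varepsilon$. Theorem 2 has no such gap.

### 6.4 An Entropic Program Gives the Optimal Exponent

For the rest of Section 6, all predicates are Oracle predicates. Fix exponents $\nu_v,\eta_e\ge0$. A sequence of instances $D_n$ is *admissible* if $|T_v|\le n^{\nu_v+o(1)}$ and $|R_e|\le n^{\eta_e+o(1)}$.

For a real vector $\alpha$, write $\alpha(U)=\sum_{v\in U}\alpha_v$. The AGM exponent is
$$\mathsf{agm}=\max\{\alpha(V):\ 0\le\alpha_v\le\nu_v,\ \ \alpha(e)\le\eta_e\ \text{for all }v,e\}.$$

Let $\overline\Gamma{}^*_k$ be the closure of the set of entropy vectors $(H(X_U))_{U\subseteq V}$ of $k$ finite random variables. It is a convex cone [10]. For $0\le\theta\le\mathsf{agm}$, define
$$\kappa=\max\Big\{\min_{e\in F}h(e)+\alpha(V)-\theta\Big\}.\tag{4}$$
The maximum is over nonempty $F\subseteq E$, $h\in\overline\Gamma{}^*_k$, and $\alpha\ge0$, subject to
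$$\alpha(V)\le\theta,\qquad h(v)+\alpha_v\le\nu_v\ \ (v\in V),\qquad h(e)+\alpha(e)\le\eta_e\ \ (e\notin F).$$

**Theorem 4.** *Every admissible sequence satisfies $\Phi_{n^\theta}(D_n)\le n^{\kappa+o(1)}$. There is also an admissible sequence with $Z=\Theta(n^\theta)$ on which every $n^\theta$-sampler and every $(1/2,1/3)$-estimator, with any advice, has cost at least $n^{\kappa-o(1)}-1$.*

Thus $\kappa$ is the optimal exponent both for sampling at rate $n^{-\theta}$ and for counting $n^\theta$ results to constant relative error.

**Corollary 5.** *Suppose the predicates are binary and form a tree. In (4), we may replace $h$ by numbers $h_v\ge0$, with $h(uv)=h_u+h_v$ for $uv\in F$ and $h(uv)=\max\{h_u,h_v\}$ otherwise. This gives one linear program for each $F$.*

*For a chain with all $\nu_v=1$ and all $\eta_e=\eta\in[1,2]$, put $\xi=2-\eta+\mathsf{agm}-\theta$. Then*
$$\kappa=\begin{cases}\min\{2,\xi\}&k\text{ even},\\[2pt] \min\Big\{2,\ \max\big\{\mathsf{agm}-\theta,\ \min\{\xi,\tfrac{1+\xi}2\}\big\}\Big\}&k\text{ odd}.\end{cases}$$

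Here $n^\xi$ is $\mathrm{AGM}/Z$ multiplied by the cost $n^{2-\eta}$ of finding one matching pair by rejection sampling. Bounds on subjoins can lower the cost much further.

**Corollary 6.** *Let $0<\rho\le1$. In a chain, suppose every subchain on tables $U$ has $O(\rho^{|U|-1}\prod_{v\in U}|T_v|)$ results, and $Z=\Omega(\rho^{k-1}\prod_v|T_v|)$. Then $\Phi_Z(D)=O(\rho^{-2})$.*

### 6.5 Linear Programs Do Not Suffice in General

**Theorem 7.** *Given a connected query, integer exponents, and an integer $q$, it is undecidable whether $\kappa\ge q$. This holds even for binary predicates and $\theta=0$.*

No computable finite family of rational linear programs can therefore replace (4). HRJ attains the exponent without computing it.

## 7 Related Work

**Approximate joins.** Zhu et al. [1] introduced the setting studied here. The $\mathrm{AGM}/Z$ algorithms [3, 4] and the instance-sensitive estimator of [11] assume indexed or preprocessed relations. Skipping tuples that an earlier probe has rejected is standard in certificate-based join evaluation [12].

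**Counting through detection.** The closest algorithmic work is by Censor-Hillel, Even, and Vassilevska Williams [13], building on [14]. They count hyperedges by running detection on samples drawn at many dyadic rate vectors. The idea of trying all divisions of a sampling rate appears there. So does a converse reduction for cliques, similar in spirit to our lower bound. Their reduction uses $\varepsilon^{-2k}$ times polylogarithmically many detection calls and targets running time. HRJ gives a linear, unbiased estimator with an exact variance, and we determine its Oracle cost for every profile.

**Lower bounds and entropy.** Our indistinguishability step is Nisan's block sensitivity argument [15]. Comparison with algorithms that hold untrusted advice follows [16]. Realizing entropy vectors by databases is standard [17, 18], and the max–min in (4) resembles the bound for disjunctive Datalog rules in [18]. Theorem 7 is a reduction from a theorem of Yashfe [19].

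## 8 Conclusion

One algorithm samples every fixed connected semantic join at nearly the optimal worst-case Oracle cost for its cardinality profile.

The result has limits. It does not assert optimality on each individual database. Profiles do not include degree bounds, and the lower bounds allow no promises, such as transitivity or the equality of two predicates. We count Oracle calls rather than CPU time, the logarithmic factors grow with $k$, and we have not evaluated HRJ empirically. The exact dependence on $\varepsilon$ for a single COUNT with poor embeddings remains open.

## Appendix A Theoretical Justification

### A.1 HRJ Decorrelates All Tuples

*Proof of Lemma 1.* For every $\ell$, we have $\sum_j\psi_j(\ell)=2^\ell-(2^\ell-1)=1$. Multiplying these identities over the $k$ tables gives
$$\omega(t)=\sum_{|\mathbf j|\ge L}\prod_v\psi_{j_v}(\ell(t_v)).$$
A nonzero term requires $\ell(t_v)\ge j_v$ for all $v$, and hence $t\in S_L$.

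The events $\ell=j$ and $\ell>j$ both have probability $2^{-j-1}$. Thus $\mathbb E\psi_j=0$ and $\mathbb E\psi_j^2=2^j$. For $i<j$, the function $\psi_i$ is constant on the support of $\psi_j$, so $\mathbb E\psi_i\psi_j=0$. The products in (1) are therefore centered and orthogonal, with second moments $2^{|\mathbf j|}$. This gives the mean and variance.

Finally, suppose $t_v\ne t'_v$. Conditional on all levels except $\ell(t_v)$, the weight $\omega(t')$ is fixed and $\omega(t)-1$ has mean zero. Hence the covariance vanishes. ∎

### A.2 The Oracle Cost of HRJ

Let $m_F(Y)$ be the largest size of an $F$-separated subset of $J_{E\setminus F}(D[Y])$. Below, $F$ ranges over nonempty sets of Oracle predicates.

**Lemma 8.** *For any subsets $Y_v$ and any scan order, opening tuples of $\prod_vY_v$ uses at most $(|E|+1)\sum_Fm_F(Y)$ calls.*

*Proof.* Consider the opened tuples whose set of false predicates is exactly $F$. If two agreed on some $e\in F$, the later one would have been skipped. So there are at most $m_F(Y)$ of them, and each uses at most $|E|$ calls.

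The remaining opened tuples lie in $J$. Their calls to a predicate $e$ concern distinct elements of $\pi_eJ_E(D[Y])$. There are at most $m_{\{e\}}(Y)$ such elements. ∎

The next lemma is the main step. The expectation of $m_F(Y)$ may come from rare samples that violate (2). We therefore change the sampling rates until a large separated set appears with constant probability.

**Lemma 9.** *Let the $a_v\ge1$ be powers of two with $a(V)=2^L$. Put each record of $T_v$ into $Y_v$ independently with probability $1/a_v$. Then*
$$\mathbb E\,m_F(Y)=O\big((L+1)^{k(k+1)}\big)\,\Phi_{2^L}(D).$$

*Proof.* Let $\Lambda=\mathbb E\,m_F(Y)$, and assume $\Lambda>0$. Fix a largest separated set $M(Y)$ for each outcome. Then
$$P(t)=\Pr[t\in M(Y)]/\Lambda$$
is a probability distribution on $J_{E\setminus F}(D)$. Let $P_W(t)$ be the total mass of tuples agreeing with $t$ on $W$.

Call $W\subseteq V$ *covering* if it contains some $e\in F$. For covering $W$, at most one tuple of $M(Y)$ agrees with $t$ on $W$, and only when the records $t_W$ are sampled. Hence
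$$P_W(t)\le\frac1{\Lambda\,a(W)}\qquad(W\text{ covering}).\tag{5}$$

**Step 1: discard irregular tuples.** For any $W,W'$,
$$\mathbb E_{t\sim P}\frac{P_W(t)P_{W'}(t)}{P_{W\cup W'}(t)P_{W\cap W'}(t)}=\sum_s\frac{P_W(s)P_{W'}(s)}{P_{W\cap W'}(s)}\le1 .$$
Here $s$ ranges over the support of the marginal on $W\cup W'$. The inequality holds because the summands are probabilities under the coupling that is conditionally independent given $W\cap W'$.

Set $K=2\cdot4^k$. Call a tuple in the support of $P$ *regular* if all $4^k$ ratios are at most $K$. By Markov's inequality, regular tuples have mass at least $1/2$.

**Step 2: fit rates to each regular tuple.** Fix a regular $t$. Choose a coordinatewise maximal vector $d$ of powers of two, with $1\le d_v\le a_v$, subject to
$$\varphi(W):=d(W)P_W(t)\le1\quad\text{for all }W.$$
The all-ones vector is feasible, so $d$ exists.

If $d_v<a_v$, maximality gives a set $W_v\ni v$ with $\varphi(W_v)>1/2$. By regularity,
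$$\varphi(W)\varphi(W_v)\le K\varphi(W\cup W_v)\varphi(W\cap W_v).$$
Thus $\varphi(W)\le2K\varphi(W\cup W_v)$ for every $W$.

Start from a covering set $W$ and add all the sets $W_v$. This gives a covering set $W^*$ outside which $d=a$, so $d(W^*)/a(W^*)=d(V)/a(V)$. By (5),
$$d(W)P_W(t)\le(2K)^k\varphi(W^*)\le(2K)^k\frac{d(V)}{\Lambda\,a(V)}\qquad(W\text{ covering}).\tag{6}$$

**Step 3: choose common rates.** There are at most $(L+1)^k$ possible vectors $d$. Let $\lambda$ be the least power of two that is at least $2(L+1)^k$. Some $d$ is shared by regular tuples of total mass at least $1/\lambda$. Let $Q$ be $P$ conditioned on these tuples, so that $Q_W\le\lambda P_W$.

Put $c_v=\max\{1,d_v/\lambda\}$. On the support of $Q$,
$$c(W)Q_W(t)\le1\ \ \text{for all }W,\qquad c(W)Q_W(t)\le\beta\ \ \text{for covering }W,\tag{7}$$
where $\beta=\lambda(2K)^kd(V)/(\Lambda a(V))$. The first bound holds because either $c(W)=1$ or $c(W)\le d(W)/\lambda$. The second follows from (6) and $c\le d$.

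**Step 4: sample at the new rates.** Draw subsets $Y'_v$ at rates $1/c_v$. Set $z_t=c(V)Q(t)$ if $t\in\prod_vY'_v$, and $z_t=0$ otherwise. Let $X=\sum_tz_t$. Let $X'$ be the sum of $z_tz_{t'}$ over ordered pairs that agree on some $e\in F$, including pairs with $t=t'$.

If $t$ and $t'$ agree exactly on $W$, then $\mathbb Ez_tz_{t'}=c(W)Q(t)Q(t')$. Summing over $W$ and using (7) gives
$$\mathbb EX=1,\qquad\mathbb EX^2\le2^k,\qquad\mathbb EX'\le2^k\beta .$$
Also, $\mathbb E[c(U)N_{G,U}(D[Y'])]\le N_{G,U}(D)$, since each projected tuple survives with probability at most $1/c(U)$. We obtain three probability bounds:

- By Paley–Zygmund, $X\ge1/2$ with probability at least $2^{-k-2}$.
- By Markov, $X'>2^{2k+4}\beta$ with probability at most $2^{-k-4}$.
- By Markov and a union bound, (2) fails for $(Y',c)$ with probability at most $2^{|E|+k}/C_0=2^{-k-4}$.

Fix an outcome for which $X\ge1/2$, $X'\le2^{2k+4}\beta$, and (2) holds.

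Form a graph on the tuples with $z_t>0$, joining two when they agree on some $e\in F$. The Motzkin–Straus theorem [20] states that, for nonnegative vertex weights, the independence number is at least
$$\frac{(\sum_tz_t)^2}{\sum_tz_t^2+2\sum_{\{t,t'\}\text{ an edge}}z_tz_{t'}}=\frac{X^2}{X'} .$$
So there is an $F$-separated set $M\subseteq J_{E\setminus F}(D[Y'])$ with $|M|\ge2^{-2k-6}/\beta$.

Now $(F,Y',c,M)$ is an obstruction, and $d(V)/\lambda^k\le c(V)\le a(V)$. Therefore
$$\Phi_{2^L}(D)\ge\frac{|M|\,c(V)}{a(V)}\ge\frac{\Lambda}{2^{2k+6}(2K)^k\lambda^{k+1}}.\qquad∎$$

*Proof of Theorem 2(a).* Lemma 1 shows that HRJ is a $\tau$-sampler.

The region $S_L$ is the union, over $|\mathbf j|=L$, of the products $\prod_v\{x\in T_v:\ell(x)\ge j_v\}$. There are at most $(L+1)^{k-1}$ of them. By Lemmas 8 and 9, scanning $S_L$ in any order has cost
$$(L+1)^{O(k^2)}\cdot O(\Phi_{2^L}(D)).\tag{8}$$

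The chosen $L$ satisfies $L\le1+\log\tau$ and $\tau<\sigma_{L+1}^2\le(L+1)^{k-1}2^{L+1}$. Applying (3) completes the proof. ∎

### A.3 The Matching Lower Bound

Take instances $D$ and $D_0$, a nonempty set $F$ of Oracle predicates, and positive integers $a_v$. Build two new instances:

- $D^*$ replaces each record in table $v$ of $D_0$ by $a_v$ copies. Copies inherit all labels, except that the predicates in $F$ are false everywhere.
- $D'$ is the disjoint union of $D$ and $D^*$. Every entry that mixes the two parts is false.

Since the query is connected and $D^*$ has no results, $D'$ has the same result as $D$.

**Lemma 10.** *Let $M\subseteq J_{E\setminus F}(D_0)$ be $F$-separated, and let $\tau\ge1$. On $D'$, with any advice, every $\tau$-sampler has cost at least*
$$\tfrac1{18}|M|\min\{1,a(V)/\tau\}-1 .$$
*The same holds for every $(\varepsilon,1/3)$-estimator if $\varepsilon\le1/2$ and $\tau\ge\varepsilon Z$.*

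*Proof.* For $t\in M$, let $B_t$ contain, for each $e\in F$, all entries of predicate $e$ that are copies of $t_e$. Separation makes the sets $B_t$ disjoint. Making $B_t$ true adds all $a(V)$ copies of $t$ to the result.

Divide $M$ into groups of $\lceil5\tau/a(V)\rceil$ tuples, discarding any remainder. There are at least $\frac16|M|\min\{1,a(V)/\tau\}-1$ groups. For one group, let $D''$ be obtained by making all its sets $B_t$ true. Then $D''$ has at least $5\tau$ new results.

Run the algorithm on $D'$ and $D''$ with the same advice and random choices. The runs coincide until they request a changed entry. In both cases below, some output event has probabilities differing by at least $1/3$.

- A sampler on $D'$ gives no weight to the new tuples. On $D''$, Chebyshev's inequality shows that their total weight is nonzero with probability at least $4/5$.
- For an estimator, $(1-\varepsilon)(Z+5\tau)>(1+\varepsilon)Z$. An output of at most $(1+\varepsilon)Z$ thus has probability at least $2/3$ on $D'$ and at most $1/3$ on $D''$.

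So the run on $D'$ requests an entry of each group with probability at least $1/3$. The groups have disjoint entries, and summing proves the claim. ∎

*Proof of Theorems 2(b) and 3(b).* For Theorem 3(b), use $\tau=\max\{1,\varepsilon Z\}$ here. If $\Phi_\tau(D)=1$, take $D'=D$. Otherwise apply Lemma 10 to an obstruction of maximum value, with $D_0=D[Y]$. It remains to compare the profiles.

Since $D\subseteq D'$, no cardinality decreases. Fix $G$ and $U$. Let $(V_i,G_i)$ be the connected components of $(V,G)$, including isolated tables, and put $U_i=U\cap V_i$. In every instance, $N_{G,U}=\prod_iN_{G_i,U_i}$.

A tuple on $V_i$ that satisfies $G_i$ lies entirely in one part of $D'$. By (2),
$$N_{G_i,U_i}(D')\le N_{G_i,U_i}(D)+a(U_i)N_{G_i,U_i}(D[Y])\le(1+C_0)N_{G_i,U_i}(D).$$
Thus $C=(1+C_0)^k$ suffices. ∎

### A.4 Validity and Cost of the Confidence Intervals

*Proof of Theorem 3(a).* Fix $L$ and $A$, and write $\sigma=\sigma_L$. By Lemma 1, each copy's estimate has mean $|A|$ and variance $\sigma^2|A|$. It lies within $2\sigma\sqrt{|A|}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-e^{-r/8}$.

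Choose $r$ so that these events hold for all $A$ and $L$, except with probability $\min\{\delta,|D|^{-k}\}$. Call this the good event. On it, $|A|\in I_A$ always, so every CI contains $Z$. The stopping rule then gives $|l-Z|\le\varepsilon Z$. At $L=0$ the CI is exactly $\{Z\}$, so the procedure always stops.

Any $z,z'\in I_A$ satisfy $|z-z'|\le2\sigma(\sqrt z+\sqrt{z'})$, and hence $|\sqrt z-\sqrt{z'}|\le2\sigma$. On the good event, $I_A$ therefore has width at most $4\sigma\sqrt{|A|}+4\sigma^2$. The CI has width at most $8\sigma\sqrt\Delta+8\sigma^2$.

Let $L^*$ be the largest $L$ with $\sigma_L^2\le\tau/1024$. If $L^*>0$, the width at $L^*$ is at most $\varepsilon Z/2$. Then $l\ge Z/2$, and the procedure stops. So on the good event it never goes below $L^*$.

By (8) and (3), the expected number of calls at values $L\ge L^*$ is $r\cdot\tilde O(\Phi_\tau)$. Outside the good event there are at most $r|E||D|^k$ calls, which contribute $O(r)$ to the expectation. ∎

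### A.5 The Optimal Exponent

*Proof of Theorem 4.* Taking $h=0$ and an AGM-feasible $\alpha$ with $\alpha(V)=\theta$ shows that $\kappa\ge0$.

**Upper bound.** Take an obstruction for $D_n$. Let $h$ be the entropy vector, in base $n$, of a uniform tuple of $M$. It lies in $\overline\Gamma{}^*_k$, and separation gives $h(e)=\log_n|M|$ for $e\in F$.

Put $\alpha_v=\log_na_v$, and scale $\alpha$ down to $\alpha(V)=\theta$ if it exceeds that total. The objective of (4) is then the base-$n$ logarithm of the obstruction's value. Entropy is at most the logarithm of support size, so (2) implies the constraints of (4) up to $o(1)$. These points are bounded, and every limit point is feasible. Hence $\Phi_{n^\theta}(D_n)\le n^{\kappa+o(1)}$.

**Lower bound.** Take an optimal $(F,h,\alpha)$ and fix $\gamma>0$. Choose a finite distribution $P$ with rational probabilities whose entropy vector is within $\gamma$ of $h$. Let $s$ be the largest multiple of a common denominator of $P$ that is at most $\log n$.

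Let $\mathcal T$ be the set of $k$-tuples of length-$s$ strings with joint empirical distribution $P$. Each projection $\pi_U\mathcal T$ is the corresponding set for the marginal on $U$. By Stirling's formula, $\log_n|\pi_U\mathcal T|$ is within $\gamma+o(1)$ of $h(U)$.

Let $D_0$ have tables $\pi_v\mathcal T$ and relations $\pi_e\mathcal T$. Permuting string positions shows that all fibers of $\mathcal T\to\pi_e\mathcal T$ have equal size. Greedy selection therefore finds an $F$-separated $M\subseteq\mathcal T$ with
$$|M|\ge\frac1{|F|}\min_{e\in F}|\pi_e\mathcal T| .$$

Choose an AGM-feasible $\alpha'$ with $\alpha'(V)=\theta$. Let $D$ have $\lfloor n^{\alpha'_v}\rfloor$ records in table $v$, with all predicates true. Then $2^{-k}n^\theta\le Z\le n^\theta$.

Apply Lemma 10 with $a_v=\lfloor n^{\alpha_v}\rfloor$ and $\tau=n^\theta$. The instance $D'$ satisfies the size bounds up to a factor $n^{\gamma+o(1)}$. It forces cost at least $n^{\kappa-\gamma-o(1)}-1$. Let $\gamma$ tend to zero sufficiently slowly. ∎

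### A.6 Trees and Chains

*Proof of Corollary 5.* Every $h\in\overline\Gamma{}^*_k$ satisfies $\max\{h_u,h_v\}\le h(uv)\le h_u+h_v$. On a tree, the desired extremes can be attained together. Root the tree and give each table a uniform bit string of length proportional to $h_v$. Across an edge in $F$, the child uses fresh bits. Across any other edge, it truncates its parent's string or extends it with fresh bits. Scaling and taking limits handles real lengths.

For chains, $\mathsf{agm}=k\eta/2$ if $k$ is even and $\mathsf{agm}=1+(k-1)\eta/2$ if $k$ is odd.

**Upper bound.** Put $m=\min_{uv\in F}(h_u+h_v)$, and let $y=m+\alpha(V)-\theta$ be the objective. Then $y\le m\le2$. If $m\le2-\eta$, then $y\le\min\{\xi,(1+\xi)/2\}$ and we are done. Otherwise every edge has $\alpha(e)\le\eta$, because edges in $F$ have $\alpha(e)\le2-m$.

Let $k$ be even, and sum the constraints over the perfect matching.

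- If the matching meets $F$, then $\alpha(V)\le\mathsf{agm}-\eta+2-m$, so $y\le\xi$.
- Otherwise take $uv\in F$. The matching edges at $u$ and $v$ give $\alpha(V)\le\mathsf{agm}-h_u-h_v$, so $y\le\mathsf{agm}-\theta\le\xi$.

Let $k$ be odd, and put $\beta=(k-3)\eta/2$, so that $\xi=3+\beta-\theta$. Any edge of $F$ can be named $uv$ and extended to a path $u,v,x$ whose complement has a perfect matching. That complement contributes at most $\beta$ to $\alpha(V)$.

- If $vx\notin F$, then $\alpha_u+\alpha_v+\alpha_x\le(1-h_u)+(\eta-h_v)$, so $y\le\mathsf{agm}-\theta$.
- If $vx\in F$, this sum is at most $\min\{3-m,\ 4-2m\}$. Hence $y\le\xi$ and $2y\le m+y\le1+\xi$.

**Lower bound.** A point satisfying the size constraints yields value $\min\{m,\ m+\alpha(V)-\theta\}$, after scaling $\alpha$ down if needed. In the following two constructions, the remaining tables have $h_v=0$ and successive values $\alpha_v=\eta-1,1,\eta-1,1,\dots$

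- Take $F=\{12\}$, $h_1=h_2=1$, and $\alpha_1=\alpha_2=0$. The value is $\min\{2,\xi\}$ for even $k$ and $\min\{2,\mathsf{agm}-\theta\}$ for odd $k$.
- For odd $k$, take $F=\{12,23\}$, $h_2=1$, $\alpha_2=0$, $\alpha_1=\alpha_3=s$, and $h_1=h_3=1-s$. Here $s$ is $(\theta-\beta)/2$ clipped to $[0,1]$. The value is $\min\{2,\xi,(1+\xi)/2\}$. ∎

*Proof of Corollary 6.* Take an obstruction and put $f=|F|$. Deleting $F$ leaves $f+1$ subchains. Let $n_0,\dots,n_f\ge1$ be their result sizes in $D[Y]$, in order. Multiplying (2) over the subchains gives
$$a(V)\prod_in_i=O\Big(\rho^{k-1-f}\prod_v|T_v|\Big)=O(Z\rho^{-f}).$$

Separation gives $|M|\le n_{i-1}n_i$ for each $i$. Using $p=\lceil f/2\rceil$ disjoint consecutive pairs, we get $|M|^p\le\prod_in_i$. The $p$-th power of the obstruction's value is thus at most $|M|^pa(V)/Z=O(\rho^{-f})$. Since $f\le2p$, the value is $O(\rho^{-2})$. ∎

### A.7 Undecidability

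*Proof of Theorem 7.* Yashfe [19, Theorem 1] proves that no algorithm decides, given $m$ and an integer vector $r$, whether $r\in\overline\Gamma{}^*_m$. We may assume that $r(\emptyset)=0$ and that $r$ is monotone and submodular, since these necessary conditions are decidable. Deleting elements with $r(i)=0$ preserves membership, so assume $r(i)\ge1$.

Put $R=r(\{1,\dots,m\})$, $B=R+1$, and $q=4R+3$. For nonempty $S\subseteq\{1,\dots,m\}$, write $i=\max S$ and $S^-=S\setminus\{i\}$. Create the following tables.

| Table | Exponent $\nu$ |
|---|---|
| core table $x_j$, for $1\le j\le m$ | $r(j)$ |
| core table $y_S$, for every $S$ | $B+r(S)$ |
| partner $\bar c$ of each core table $c$ | $q-\nu_c$ |
| $p_S$, for $S\ne\emptyset$ | $q-B-r(S)+r(i)$ |
| $z$ | $q-1$ |

There are two kinds of predicates.

- *Rigid* edges have $\eta=0$. They are $c\bar c$ and $cz$ for each core table $c$, and $p_Sy_{S^-}$ for each nonempty $S$. They form a connected graph on all tables.
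- *Soft* edges are, for each nonempty $S$, the edges $x_iy_S$ and $y_{S^-}y_S$ with $\eta=\nu_{y_S}$, and the edge $x_ip_S$ with $\eta=\nu_{p_S}$.

Every table has exponent below $q$. The two table exponents of each soft edge also sum to less than $q$. Take $\theta=0$, which forces $\alpha=0$. We show that $\kappa\ge q$ exactly when $r\in\overline\Gamma{}^*_m$.

**Suppose $\kappa\ge q$,** attained by $(F,h)$. No soft edge lies in $F$. If a rigid edge lies outside $F$, its endpoints have entropy zero. Every adjacent rigid edge then has entropy below $q$ and also lies outside $F$. Since $F$ is nonempty, connectivity forces $F$ to consist of all rigid edges.

The edges $c\bar c$ now give $h(c)=\nu_c$ for each core table. The soft edges give
$$h(x_i\mid y_S)=h(y_{S^-}\mid y_S)=0,\qquad h(p_S\mid x_i)\le q-B-r(S).$$
Since
$$q\le h(p_S,y_{S^-})\le h(x_i,y_{S^-})+h(p_S\mid x_i),$$
we obtain $h(x_i,y_{S^-})\ge h(y_S)$. So $y_S$ and $(x_i,y_{S^-})$ each have zero entropy given the other.

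By induction, the same holds for $y_S$ and $(y_\emptyset,(x_j)_{j\in S})$. Therefore $r(S)=h((x_j)_{j\in S}\mid y_\emptyset)$. A conditional entropy vector is a convex combination of entropy vectors. Taking limits shows that $r\in\overline\Gamma{}^*_m$.

**Suppose $r\in\overline\Gamma{}^*_m$.** Take variables $X_1,\dots,X_m$ whose entropy vectors approach $r$, and an independent string $A$ of $B$ uniform bits. Set $x_j=X_j$ and $y_S=(A,X_S)$. Let $p_S$ consist of $X_i$ and $q-B-r(S)$ fresh uniform bits. Give each partner table, and $z$, as many fresh uniform bits as its exponent.

A limit point of the resulting entropy vectors satisfies all table and soft-edge constraints. Every rigid edge has entropy at least $q$. Taking $F$ to be the rigid edges gives $\kappa\ge q$. ∎
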